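# Adaptivity and Efficiency: The Computational Price of Mixing Loss Types in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal algorithm Maler bounds its regret by the smaller of two cumulative variances, one suited to exp-concave losses and one to strongly convex losses. We ask whether an efficient algorithm can take the smaller term in each round separately. It could then learn from gradients alone while the type of loss changes without notice. Our main result is that it cannot, unless learning parity with noise is far easier than is currently known. With unlimited computation, the round-wise minimum is attainable up to logarithmic factors. Attaining it in polynomial time would solve noisy parity on $n$ bits in time $2^{\tilde O(\sqrt n)}$. Even coming within a factor $\exp((\ln d)^\theta)$ in dimension $d$, for any $\theta<1$, would solve it in time $2^{n^{1-\Omega(1)}}$. On the positive side, we give a polynomial-time algorithm that reduces the best known factor from $d$ to $\sqrt d$, up to logarithms.

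## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal D\subset\mathbb R^d$, pays a convex loss $f_t(x_t)$, and observes $g_t=\nabla f_t(x_t)$. Its regret after $T$ rounds is
$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal D}\sum_{t=1}^T f_t(u).$$
The optimal rates for convex, exp-concave and strongly convex losses are $\sqrt T$, $d\log T$ and $\log T$. Wang, Lu and Zhang (2019) attain all three with one algorithm, Maler. Let $G$ bound the gradients, let $D$ bound the diameter, and write $v_t(u)=g_t^\top(x_t-u)$. Both logarithmic rates come from Maler's data-dependent guarantees, which imply
$$\sum_t v_t(u)=\tilde O\Bigg(\sqrt{\min\Big\{d\sum_t v_t(u)^2,\ G^2\sum_t\|x_t-u\|^2\Big\}}+GDd\Bigg).$$

This bound uses one notion of variance for the whole sequence. Can the minimum be moved inside the sum while the algorithm stays efficient? For $1\le P\le d$, put
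$$V_T^P(u)=\sum_{t=1}^T\min\big\{d\,v_t(u)^2,\ PG^2\|x_t-u\|^2\big\}.$$
We say that an algorithm has *price* $P$ if $\sum_t v_t(u)=\tilde O\big(\sqrt{V_T^P(u)}+GDd\big)$ for all $u\in\mathcal D$.

The price controls the cost of mixing loss types. Suppose that each loss is $\alpha$-exp-concave or $\lambda$-strongly convex, except for $k$ losses that are only convex. For fixed $G$ and $D$, price $P$ gives
$$R(T)=\tilde O\Big(d+\frac d\alpha+\frac P\lambda+\sqrt{Pk}\Big).\tag{1}$$
If the type of each loss is announced after its round, (1) holds with $P=1$ for an efficient algorithm (Kamijima and Ito, 2024). From gradients alone, the best bound we know of has $P=d$.

We show that the main obstacle is computational.

- If learning parity with noise (LPN) has no $2^{n^{1-\Omega(1)}}$-time algorithm, then no polynomial-time algorithm has price $\exp((\ln d)^\theta)$ for any $\theta<1$. The same holds for the weaker guarantee (1), already on a Euclidean ball with linear and quadratic losses.
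- Price $\sqrt d$ is attainable in polynomial time.
- Price $1$ is attainable in exponential time. The hidden logarithms cannot all be removed, because every algorithm can be forced to suffer regret $\Omega(\sqrt{k\log d})$.

**Notation.** Norms are Euclidean, $(z)_+=\max\{z,0\}$, and $\operatorname{soft}_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$. We write $L=\ln T$. In regret bounds, $\tilde O$ hides powers of $L$.

## 2 Related Work

Bartlett, Hazan and Rakhlin (2007) adapt to strong convexity when its value is reported in each round. MetaGrad (van Erven and Koolen, 2016) needs only gradients and has price $d$. Maler adds a dimension-free bound, and Zhang et al. (2022) give a more modular ensemble. Recent methods dispense with the ensemble (Asgari, 2026; Yang et al., 2026). In particular, Yang et al. merge Maler's two quadratic forms by a parallel sum. This splits the comparator between the two forms, but does not split the rounds.

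The closest work is that of Kamijima and Ito (2024), who introduced sequences whose loss type varies. For exp-concave losses with $k$ exceptions, they show that MetaGrad and Maler pay an extra $O(\sqrt{kd\log T})$. They prove a lower bound of $\Omega(\sqrt k)$ and leave the gap open. Our results address its dependence on $d$.

The upper bounds use known tools. The meta algorithm is MetaGrad's, with sleeping experts as in Zhang et al. (2021). The efficient experts use random perturbations (Kalai and Vempala, 2005) and the multiplicative stability of Gaussian noise (Abernethy et al., 2019). The inefficient experts combine chaining (Gaillard and Gerchinovitz, 2015) with covers built from perceptron updates (Zhang, 2002). Related questions of dimension and efficiency arise in online inverse optimization (Cai et al., 2026), where Sakaue (2026) also aggregates across scales.

The hardness proof uses the fact that parity agrees with a low-degree polynomial on most inputs (Aspnes et al., 1994). Daniely (2016) applied this fact to agnostic learning of halfspaces, and Tiegel (2023) obtained similar hardness from lattice problems. In OCO, Assos, Brahmbhatt and Hazan (2026) prove computational lower bounds for tracking a changing comparator under exp-concave losses. Our lower bound concerns static regret.

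## 3 Round-wise Maler

We fix the setting, explain the ideas, describe the algorithm, and then state all results.

### 3.1 Assumptions and Definitions

**Assumption 1.** Each $f_t$ is convex, and $\|\nabla f_t\|\le G$ on $\mathcal D$.

**Assumption 2.** The set $\mathcal D$ is compact and convex, has nonempty interior, and has diameter at most $D$.

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

The learner knows $G$, $D$ and $T$. The adversary may choose $f_t$ after seeing $x_t$. For deterministic learners such as Maler, this is equivalent to the usual worst case. An algorithm is *efficient* if its total running time is polynomial in $d$, $T$ and $\log(D/r_0)$, given a membership oracle for $\mathcal D$ and a ball of radius $r_0$ inside it.

**Definition 1 (LPN).** For $a,z\in\{0,1\}^n$, let $\chi_a(z)=(-1)^{a^\top z}$. An oracle returns samples $(a,y)$, each with a fresh uniform $a$.

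- In the *null* case, $y$ is an independent uniform sign.
- In the *planted* case, a uniform secret $z$ is drawn once, and $y$ equals $\chi_a(z)$ flipped independently with probability $1/4$.

To solve LPN is to identify the case with probability at least $2/3$.

The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(n/\log n)}$. To our knowledge, no algorithm with running time $2^{n^{1-\Omega(1)}}$ is known.

### 3.2 Motivation

Maler's experts use convex surrogates that charge a quadratic penalty in every round. Suppose that $\|x_t-u\|$ is about $\rho$. A round-wise bound then allows only a capped penalty $\min\{\eta v_t(u)^2,\gamma\rho^2\}$, with $\gamma$ much smaller than $\eta$. This penalty is not convex in $u$.

One option is to replace it by a convex Huber function that lies below it, up to constants, on the relevant range. This gives price $\sqrt d$. Another is to enumerate short descriptions of the rounds in which $|v_t(u)|$ is large. This gives price $1$ but takes exponential time.

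The lower bound hides those rounds cryptographically. We start from a linear game with regret of order $\sqrt T$, in which the comparator's coordinates are parities of a secret. We then append coordinates whose contribution cancels the comparator's advantage exactly in almost every round. The expected total advantage survives, concentrated in a few rounds. All other rounds can be made exp-concave without changing the feedback.

### 3.3 The Algorithm

Rescale so that $G=D=1$. We assume $T\ge\max\{d,3\}$, since the bounds are otherwise trivial. Fix $P\in\{\sqrt d,1\}$, and let $\kappa=4^J$ be the power of $4$ in $[d/P,4d/P)$.

There is one expert $e=(s,\rho,\eta)$ for each start time $s\le T$, radius $\rho=2^{-i}$ and rate $\eta=2^{-6-i'}$, where $0\le i,i'\le\lceil\log_2T\rceil$. Put
$$\gamma=\eta/\kappa,\qquad K=\{w\in\mathcal D:\|w-x_s\|\le\rho\}.$$
The expert is awake in rounds $t>s$, and it proposes a point $x_t^e\in K$. We abbreviate $\bar v_t=v_t(x_t^e)$.

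**Meta algorithm.** All weights $\pi^e$ start at $1$, and $x_1\in\mathcal D$ is arbitrary. In each round $t\ge2$:

1. Play $x_t=\sum_e\pi^e\gamma^ex_t^e\big/\sum_e\pi^e\gamma^e$, summing over awake experts.
2. Observe $g_t$, and multiply the weight of each awake expert by $\exp(\gamma\bar v_t-\gamma^2\bar v_t^2)$.

**Perturbed experts ($P=\sqrt d$).** Let $\tau=\rho/\kappa$. Split a real number $v$ into $v^\sharp=\operatorname{soft}_\tau(v)$ and $v^\flat=v-v^\sharp$. Define
$$r(v)=v-3\eta\big((v^\flat)^2+2\tau|v^\sharp|\big)-2\gamma v^2,\qquad F_t(w)=\sum_{t'=s+1}^t r(v_{t'}(w)).$$
The bracket is a Huber function, so $F_t$ is concave.

Given a bounded function $F$ on $K$, draw $Z\sim N(0,\varsigma^2I)$ with $\varsigma=50\sqrt L/(\gamma\rho)$. Then draw $w\in K$ with density proportional to $\exp(\eta F(w)+\eta Z^\top w)$. Call this joint law $\nu_F$. The expert proposes the mean of $w$ under $\nu_{F_{t-1}}$, computed to within distance $1/T$.

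**Chained experts ($P=1$).** For $0\le j<J$, let $\rho_j=2^{-j}\rho$. Let $\Omega_j$ be the set of lists of $4^j$ entries, each either blank or a pair $(t',\sigma)\in\{s+1,\dots,T\}\times\{\pm1\}$. A list $\omega_j$ defines
$$w_{t,j}=x_s+\rho_j\sum_{(t',\sigma)\in\omega_j,\ t'\le t}\sigma g_{t'}.$$
Let $p_{t,j}$ be $\operatorname{soft}_{\rho_j}(v_t(w_{t,j}))$ clipped to $[-1,1]$, and let $p_{t,-1}=0$. Let $\Omega_J\subset K$ be a $1/T$-net of size at most $(3T)^d$. For $0\le j\le J$, set
$$h_{t,j}(v)=v-2\sum_{i=0}^j\eta_i(v-p_{t,i-1})^2,\qquad \eta_j=4^j\gamma .$$
Define functions $\Phi_t^j$ of $(\omega_0,\dots,\omega_j)$ by
$$\Phi_t^J=\sum_{t'=s+1}^th_{t',J}(v_{t'}(\omega_J)),\qquad \Phi_t^{j-1}=\frac1{\eta_j}\ln\Big(\frac1{|\Omega_j|}\sum_{\omega_j}e^{\eta_j\Phi_t^j}\Big).$$
Consider drawing $\omega_0,\dots,\omega_J$ in order, each $\omega_j$ with probability proportional to $\exp(\eta_j\Phi_{t-1}^j)$. The expert proposes the mean of $\omega_J$.

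**Computational complexity.** There are $O(TL^2)$ experts. Chained experts are deterministic and take exponential time.

Perturbed experts are efficient. Given $Z$, the density of $w$ is log-concave on $K\supseteq x_s+\rho(\mathcal D-x_s)$. Such a density can be sampled to total variation error $\delta$ in time polynomial in $d$, $1/\delta$, the range of the log-density, and the logarithm of the body's aspect ratio (Lovász and Vempala, 2006). By Hoeffding's inequality, averages of polynomially many samples give all the means to the required accuracy, with overall probability at least $1-1/T$.

### 3.4 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, the following hold simultaneously for all $u\in\mathcal D$. With perturbed experts, the algorithm is efficient, and with probability at least $1-1/T$,*
$$\sum_t v_t(u)=O\Big(L\sqrt{V_T^{\sqrt d}(u)}+GDdL^2\Big).$$
*With chained experts,*
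$$\sum_t v_t(u)=O\Big(L^2\sqrt{V_T^{1}(u)}+GDdL^3\Big).$$

**Corollary 2.** *Suppose that all but $k$ losses are $\alpha$-exp-concave or $\lambda$-strongly convex, in any order. Let $\beta=\frac12\min\{\alpha,1/(4GD)\}$. Without knowing $\alpha$, $\lambda$, $k$ or the types, an algorithm of price $P$ has*
$$R(T)=\tilde O\Big(\frac d\beta+\frac{PG^2}\lambda+GD\sqrt{Pk}\Big).$$

**Remark.** For efficient algorithms, the cost of $k$ exceptional rounds falls from $\tilde O(d^{1/2}\sqrt k)$ to $\tilde O(d^{1/4}\sqrt k)$. The improvement is in $d$. Our powers of $\log T$ are larger than Maler's.

In the next two results, $\mathcal D$ is the Euclidean ball of diameter $1$ about the origin, and $G=2$. The first is our main theorem.

**Theorem 3.** *Fix $\theta\in[0,1)$ and an integer $C\ge1$, and let $P=\exp((\ln d)^\theta)$. Suppose that an efficient, possibly randomized, algorithm has one of the following guarantees for all large $d$ and $T$.*

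*(a) $\mathbb E R(T)\le(d^C+\sqrt{P\,\mathbb Ek})\ln^CT$ whenever all but $k$ losses are $\frac18$-exp-concave.*

*(b) $\mathbb ER(T)\le(d^C+P/\lambda)\ln^CT$ whenever each loss is $\frac18$-exp-concave or $\lambda$-strongly convex.*

*Then LPN can be solved in time $\exp\big(O(n^{1/(2-\theta)}\ln^3n)\big)$.*

**Remark.** By Corollary 2, an efficient algorithm of price $P$ satisfies both hypotheses. The case $\theta=0$ shows that matching the chained experts efficiently would solve LPN in time $2^{\tilde O(\sqrt n)}$.

**Proposition 4.** *Let $d=2^h\ge2$, let $\ell\ge2$ be even, and put $k=h\ell^2/2$ and $T=(d-1)\ell^2/2$. Against any algorithm, some adversary uses $k$ linear losses and $T-k$ losses that are $\frac18$-exp-concave, and forces $\mathbb ER(T)\ge\sqrt{k\log_2d}/50$.*

**Remark.** Letting $\ell$ grow shows that the bound $O(d\log T+\sqrt k)$, which Kamijima and Ito obtain with announced types, is unattainable from gradients alone.

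## 4 Regret Analysis

We bound the regret of the meta algorithm and of one expert on an interval, and then join $O(L)$ intervals. We keep $G=D=1$, so that $|v_t(u)|\le\|x_t-u\|\le1$.

### 4.1 Meta Regret

**Lemma 1.** *For each expert and each $s'\le T$,*
$$\sum_{t=s+1}^{s'}(\bar v_t-\gamma\bar v_t^2)\le O(L)/\gamma.$$

*Proof.* The choice of $x_t$ gives $\sum_e\pi^e\gamma^e\bar v^e_t=0$ over awake experts. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the total weight never increases. Each weight is therefore at most the number of experts. Take logarithms. ∎

### 4.2 Expert Regret

Let $A=1$ for perturbed experts and $A=L$ for chained experts. The next lemma is proved in Appendix A.

**Lemma 2.** *For each expert, each $s'\le T$ and each $u\in K$,*
$$\sum_{t=s+1}^{s'}\big(v_t(u)-\bar v_t+\gamma\bar v_t^2\big)\le O(A)\Big(\frac{dL}\eta+\sum_{t=s+1}^{s'}\min\big\{\eta v_t(u)^2,\ \gamma(\rho^2+v_t(u)^2)\big\}\Big).$$

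### 4.3 Proof of Theorem 1

Fix $u$ and a rate $\eta$ from the grid. Let $s_0=1$. For $i<\lceil\log_2T\rceil$, let $s_{i+1}$ be the first round after $s_i$ with $\|x_t-u\|\le2^{-i-1}$, if there is one. There are $O(L)$ rounds $s_i$, and each contributes at most $1$ to $\sum_tv_t(u)$.

Consider the rounds strictly between $s_i$ and $s_{i+1}$, or all rounds after $s_i$ if it is the last. The expert $(s_i,2^{-i},\eta)$ has $u\in K$. In each of these rounds, its radius satisfies $\rho\le2\|x_t-u\|$ or $\rho\le1/T$. Since $\gamma\le\eta P/d$, the minimum in Lemma 2 is at most
$$\frac{5\eta}d\min\{d\,v_t(u)^2,\ P\|x_t-u\|^2\}+T^{-2}.$$
Add Lemmas 1 and 2 over the $O(L)$ intervals, using $1/\gamma\le4d/\eta$. This gives
$$\sum_tv_t(u)\le O(A)\Big(\frac{dL^2}\eta+\frac\eta dV_T^P(u)\Big).$$
As $V_T^P(u)\le dT$, the grid contains a rate within a factor $2$ of $\min\{1/64,\ dL/\sqrt{V_T^P(u)}\}$. That rate proves the theorem. ∎

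### 4.4 Proof of Corollary 2

Let $u$ be the best fixed point. Partition the non-exceptional rounds into exp-concave rounds $E$ and strongly convex rounds $S$. Put $V_E=\sum_{t\in E}v_t(u)^2$ and $V_S=\sum_{t\in S}\|x_t-u\|^2$.

For $t\in E$, we have $f_t(x_t)-f_t(u)\le v_t(u)-\frac\beta2v_t(u)^2$ (Hazan, Agarwal and Kale, 2007, Lemma 3). Also $V_T^P(u)\le dV_E+PV_S+Pk$. Hence, for some $M=\tilde O(1)$,
$$R(T)\le M\big(\sqrt{dV_E}+\sqrt{PV_S}+\sqrt{Pk}+d\big)-\frac\beta2V_E-\frac\lambda2V_S.$$
Maximizing over $V_E$ and $V_S$ gives $\frac{M^2d}{2\beta}+\frac{M^2P}{2\lambda}+M\sqrt{Pk}+Md$. ∎

## 5 Lower Bounds

### 5.1 A Common Construction

In round $t$, the adversary has a center $m_t\in\mathcal D$, a direction $b_t$ with $\|b_t\|\le2$, and a sign $\sigma_t$. It returns
$$g_t=\tfrac12(x_t-m_t)-\tfrac14\sigma_tb_t,\tag{2}$$
so $\|g_t\|\le1$. This is the gradient at $x_t$ of both
$$f_t^{\rm lin}(x)=g_t^\top(x-x_t)\quad\text{and}\quad f_t^{\rm exp}(x)=f_t^{\rm lin}(x)+\tfrac18f_t^{\rm lin}(x)^2.$$
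The second loss is $\frac18$-exp-concave, because $\varphi(z)=z+z^2/8$ satisfies $\varphi''\ge(\varphi')^2/8$ on $[-1,1]$. Define
$$X(w)=\sum_t\Big(v_t(w)-\tfrac18\|x_t-m_t\|^2\Big).$$
This function is affine in $w$, and $|X|\le2T$ on $\mathcal D$.

Call a round *silent for $u$* if $b_t^\top(u-m_t)=0$. In such a round,
$$|v_t(u)|=\big|\tfrac12(x_t-m_t)^\top(x_t-u)-\tfrac14\sigma_tb_t^\top(x_t-m_t)\big|\le\|x_t-m_t\|.$$
If every loss has one of the two forms, and $f_t^{\rm exp}$ is used only in rounds silent for $u$, it follows that
$$R(T)\ge X(u).\tag{3}$$

Next, let $w\in\mathcal D$ be random. Suppose that the past determines $x_t$, $m_t$ and $b_t$. Suppose also that, given the past, $\sigma_t$ is uniform and $w$ has mean $m_t$. Then the first term of (2) contributes $\frac12\|x_t-m_t\|^2$ to the conditional mean of $v_t(w)$. Therefore
$$\mathbb EX(w)\ge\tfrac14\sum_t\mathbb E[\sigma_tb_t^\top w].\tag{4}$$

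Both proofs use the following *walk*. For even $\ell$, it starts at $q=0$ and lasts $\ell^2/2$ steps. A step with sign $\sigma$ adds $\sigma/\ell$ to $q$, unless $|q|=1$, in which case $q$ stays fixed. With uniform signs, $\mathbb Eq^2\le1/2$ throughout. So at every step,
$$\Pr(|q|<1)\ge1/2.\tag{5}$$

### 5.2 Two Facts about Parities

Let $\Delta=\lceil n^{1/(2-\theta)}\ln^2n\rceil$. Take $n$ large, so that in particular $2\Delta+1\le n/4$. Put
$$B=n^{7\Delta},\qquad p=3e^{-2\Delta^2/n}.$$
Let $\mathcal I$ be the set of nonzero vectors in $\{0,1\}^n$ of weight at most $4\Delta+2$. Then $|\mathcal I|\le B^2$.

The first fact is that a parity and the constant $1$ each agree, on most inputs, with a low-degree polynomial of mean zero.

**Lemma 3.** *From $a\in\{0,1\}^n$ one can compute, in time $n^{O(\Delta)}$, vectors $\phi_a,\psi_a\in\mathbb R^{\mathcal I}$ of norm at most $B$ with the following property. For independent uniform $a$ and $z$, with probability at least $1-p$,*
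$$\sum_{I\in\mathcal I}\phi_{a,I}\,\chi_I(z)=\chi_a(z)\quad\text{and}\quad\sum_{I\in\mathcal I}\psi_{a,I}\,\chi_I(z)=1.\tag{6}$$

*Proof.* If the weight $|a|$ is below $n/4$, take both vectors to be zero. Otherwise, let $W$ be the set of $2\Delta+1$ integers within $\Delta$ of $\lfloor|a|/2\rfloor$. Regard the integer $s=a^\top z$ as a polynomial of degree one in the signs $(-1)^{z_j}$.

Let $\Pi=\prod_{j\in W}(s-j)$. On each subset of the support of $a$ of size $|W|$, its Fourier coefficient has magnitude $|W|!\,2^{-|W|}\ge1$. Hence $\mathbb E_z\Pi^2\ge1$. The polynomial $Q=\Pi^2/\mathbb E_z\Pi^2$ thus has mean $1$, vanishes when $s\in W$, and is at most $n^{4\Delta+2}$.

Let $H(s)$ be the Lagrange interpolant of $(-1)^s$ on $W$. Then $|H|\le n^{2\Delta+1}$ on $\{0,\dots,n\}$. The polynomials
$$H-(\mathbb E_zH)\,Q\quad\text{and}\quad1-Q$$
have mean zero, degree at most $4\Delta+2$, and magnitude at most $B$. Let $\phi_a$ and $\psi_a$ be their vectors of Fourier coefficients, which are computed by expanding the products. Parseval's identity bounds their norms by $B$.

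Both identities in (6) hold when $|a|\ge n/4$ and $s\in W$. By Hoeffding's inequality, this event fails with probability at most $e^{-n/8}+2e^{-2\Delta^2/n}\le p$. ∎

A *test* is a randomized $[-1,1]$-valued function of samples $(a_i,y_i)$. Its *advantage* is the absolute difference between its planted and null means. We write $\mathbb E_1$ and $\mathbb E_0$ for these two expectations.

The second fact is that, unless LPN is easy, a test cannot improve on the naive estimates $y_i/2$ of $\chi_{a_i}(z)$ and $0$ of $\chi_I(z)$.

**Lemma 4.** *Let $F$ be a test, $i$ the index of a sample, and $I\neq0$. Each of*
$$\big|\mathbb E_1[F\cdot(\chi_{a_i}(z)-y_i/2)]\big|\quad\text{and}\quad\big|\mathbb E_1[F\cdot\chi_I(z)]\big|$$
*is at most four times the advantage of an explicit test that calls $F$ once, with polynomial overhead.*

*Proof.* Average over the internal randomness of $F$, and write the result as $F_0+y_iF_1$, where $F_0$ and $F_1$ do not involve $y_i$. In the planted case, $y_i\chi_{a_i}(z)$ has mean $1/2$ and is independent of $z$, $a_i$ and the other samples. So the term with $F_1$ vanishes, and
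$$\mathbb E_1[F\cdot(\chi_{a_i}(z)-y_i/2)]=\tfrac34\mathbb E_1[F_0\chi_{a_i}(z)]=\tfrac32\mathbb E_1[F_0y_i].$$
Run $F$ with $y_i$ replaced by a fresh uniform sign, and multiply the output by the true $y_i$. This test has planted mean $\mathbb E_1[F_0y_i]$ and null mean zero.

For the second quantity, take one extra sample $(a_0,y_0)$, and output $0$ if $a_0=0$. Otherwise, compute from $a_0$ an invertible matrix $U$ over $\mathbb F_2$ with $Ua_0=I$. Output $y_0$ times the value of $F$ on the samples $(Ua_i,y_i)$.

In the planted case, these are planted samples for the uniform secret $z'=U^{-\top}z$, and $\chi_I(z')=\chi_{a_0}(z)$. The planted mean is therefore $\frac12(1-2^{-n})\mathbb E_1[F\chi_I(z)]$. The null mean is zero. ∎

### 5.3 Proof of Theorem 3

Set
$$N=4B^4,\qquad d=N+|\mathcal I|,\qquad \ell=2d^{C+1},\qquad T=N\ell^2/2.$$
Then $T=n^{O(\Delta)}$ and $\sqrt T\ge d^{C+1}$. We identify $\mathbb R^d$ with $\mathbb R^N\times\mathbb R^{\mathcal I}$.

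**The simulation.** Draw $N$ samples $(a_i,y_i)$, and divide the rounds into $N$ blocks of length $\ell^2/2$. Block $i$ runs a walk $q_i$, which is zero before the block and keeps its final value afterwards. While $|q_i|<1$, draw the sign according to
$$\Pr(\sigma_t=\sigma)=\frac{1+y_i(q_i+\sigma/\ell)}{2(1+y_iq_i)}.$$
When $|q_i|=1$, draw it uniformly. In a round of block $i$, use the positions of the walks before the step to define
$$m_t=\Big(\frac{(q_j)_{j\le N}}{8\sqrt N},\ 0\Big),\qquad b_t=\Big(e_i,\ \frac B{\sqrt N}\Big(\frac{q_i}2\psi_{a_i}-\phi_{a_i}\Big)\Big).$$
Then $m_t\in\mathcal D$ and $\|b_t\|\le2$. Give the learner the gradient (2). The simulation uses only the samples, and takes time polynomial in $T$.

Define two points of $\mathcal D$, the second only in the planted case:
$$\bar u=\Big(\frac{(y_i)_{i\le N}}{8\sqrt N},\ 0\Big),\qquad u=\Big(\frac{(\chi_{a_i}(z))_{i\le N}}{4\sqrt N},\ \frac{(\chi_I(z))_{I\in\mathcal I}}{4B}\Big).$$

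**The null case.** Let the past consist of all the $a_i$, the learner's random bits, and the earlier signs. We claim that $\Pr(y_i=y\mid\text{past})=(1+yq_i)/2$. This holds initially. If it holds before a step with $|q_i|<1$, then
$$\Pr(\sigma_t=\sigma,\ y_i=y\mid\text{past})=\frac{1+y(q_i+\sigma/\ell)}4,$$
so it also holds afterwards. Other steps carry no information about $y_i$.

Thus $\sigma_t$ is conditionally uniform, and $\bar u$ has conditional mean $m_t$. Moreover, $\mathbb E_0[\sigma_ty_i\mid\text{past}]$ equals $1/\ell$ if $|q_i|<1$, and zero otherwise. By (4) and (5),
$$\mathbb E_0X(\bar u)\ge\frac T{64\ell\sqrt N}\ge\frac{\sqrt T}{100}.$$

**Transfer to the planted case.** Let $\xi=\sum_tg_t$. The quantity $X(\bar u)/(2T)$ is a test, and so is each coordinate of $\xi/T$. Apply Lemma 4 to each of these $d$ coordinates, with the index $i$ or $I$ of that coordinate. Together with $X(\bar u)/(2T)$, this produces $d+1$ explicit tests.

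Suppose that all of them have advantage at most $\varepsilon=1/((d+2)T)$. Since $X(u)-X(\bar u)=-\xi^\top(u-\bar u)$, we obtain
$$|\mathbb E_1X(u)-\mathbb E_1X(\bar u)|\le dT\varepsilon,\qquad|\mathbb E_1X(\bar u)-\mathbb E_0X(\bar u)|\le2T\varepsilon.$$
Consequently,
$$\mathbb E_1X(u)\ge\sqrt T/100-1.\tag{7}$$

**The losses.** Call block $i$ *good* if (6) holds for $(a_i,z)$. In a good block,
$$4\sqrt N\,b_t^\top(u-m_t)=\Big(\chi_{a_i}(z)-\frac{q_i}2\Big)+\Big(\frac{q_i}2-\chi_{a_i}(z)\Big)=0,$$
so all its rounds are silent for $u$.

Consider an adversary who draws $z$ and the planted samples, and then runs the simulation. It uses $f_t^{\rm exp}$ in good blocks and $f_t^{\rm lin}$ in the remaining $k$ rounds. The learner receives exactly the simulated feedback, and $\mathbb Ek\le pT$ by Lemma 3. By (3) and (7), $\mathbb ER(T)\ge\sqrt T/100-1$.

Our parameters satisfy
$$\Delta^2/n\ge\Delta^\theta\ln^2n,\qquad \ln P=O(\Delta^\theta\ln n),\qquad\ln\ln T=O(\ln n).$$
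Hence $Pp\ln^{2C}T\to0$ as $n\to\infty$. Also $d^C\ln^CT=o(\sqrt T)$. Guarantee (a) would therefore give $\mathbb ER(T)\le o(\sqrt T)$, a contradiction.

For (b), take $\lambda=1/(100p\sqrt T)$. This is at most $1$, since $1/p\le e^\Delta\le\sqrt T$. Add $\frac\lambda2\|x-x_t\|^2$ to each linear loss. The feedback is unchanged, the gradients have norm at most $2$, and the expected regret against $u$ falls by at most $\lambda pT/2=\sqrt T/200$. Guarantee (b) would give
$$\mathbb ER(T)\le(d^C+100Pp\sqrt T)\ln^CT=o(\sqrt T),$$
which is again a contradiction.

**Solving LPN.** For all large $n$, one of the $d+1$ tests must therefore have advantage above $\varepsilon$. Multiplying the labels of a batch by $\chi_{a_i}(z')$, for a fresh uniform $z'$, makes its secret fresh and uniform, and preserves the null law. We can thus estimate the mean of every test to within $\varepsilon/5$, both on the given oracle and on null samples that we generate ourselves. Declare the oracle planted if the two estimates for some test differ by more than $\varepsilon/2$. The running time is polynomial in $T$, and hence is $\exp(O(\Delta\ln n))$. ∎

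### 5.4 Proof of Proposition 4

Run a knockout tournament with $h$ stages among the $d$ coordinates. A match between $c$ and $c'$ is one walk with uniform signs, during which
$$b_t=\frac{1-q}2e_c-\frac{1+q}2e_{c'}.$$
At the end of the match, $c$ advances with probability $(1+q)/2$. Let $u$ be half the basis vector of the champion, and let $m_t$ be its mean given the past signs and results. The adversary draws the whole tournament in advance and returns (2).

In a match followed by $i$ further stages, $c$ and $c'$ become champion with conditional probabilities $2^{-i}(1\pm q)/2$. Hence $b_t^\top m_t=0$, and every match that does not involve the champion is silent for $u$. Use $f_t^{\rm exp}$ in those matches, and $f_t^{\rm lin}$ in the champion's $k$ rounds.

When the walk moves from $q$ to $q'$, the conditional mean of $b_t^\top u$ becomes $2^{-i}(q'-q)/4$. By (5), $\mathbb E[\sigma_tb_t^\top u]\ge2^{-i}/(8\ell)$. The stage has $2^i$ matches of $\ell^2/2$ rounds each. So (3) and (4) give
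$$\mathbb ER(T)\ge h\ell/64\ge\sqrt{kh}/50.\qquad∎$$

## 6 Conclusion and Future Work

Maler shows that adapting to one unknown loss type is compatible with efficient computation. When the type changes from round to round, nearly the same regret remains possible. However, if LPN has no $2^{n^{1-\Omega(1)}}$-time algorithm, every efficient learner loses an almost polynomial factor in the dimension.

We have not determined the best efficient price, which under this assumption lies between $\exp((\ln d)^\theta)$ and $\sqrt d$. Our lower bounds do not cover randomized learners whose adversary cannot see $x_t$. It is also open whether price $\sqrt d$ is attainable with a running time comparable to Maler's.

## A Proof of Lemma 2

### A.1 Perturbed Experts

Define
$$\Phi(F)=\mathbb E_Z\,\frac1\eta\ln\Big(\frac1{\operatorname{vol}K}\int_Ke^{\eta(F(w)+Z^\top(w-x_s))}\,dw\Big).$$
This functional is convex in $F$, and its derivative in a direction $F'$ is $\mathbb E_{\nu_F}F'$.

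Fix a round, and write $F=F_{t-1}$, $\nu=\nu_F$, $v=v_t(w)$ and $\mu=\eta\tau=\gamma\rho$. Split $r=r_1+r_2+r_3$, where
$$r_1=v^\flat-3\eta(v^\flat)^2,\qquad r_2=v^\sharp-6\mu|v^\sharp|,\qquad r_3=-2\gamma v^2.$$
Let $\delta_i=\frac13(\Phi(F+3r_i)-\Phi(F))$. By convexity, $\Phi(F_t)-\Phi(F_{t-1})\le\delta_1+\delta_2+\delta_3$.

The inequality $e^{z-z^2}\le1+z$, applied at $z=3\eta v^\flat$, gives $\delta_1\le\mathbb E_\nu v^\flat$. The inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives $\delta_3\le-\gamma\mathbb E_\nu v^2$.

For the middle term, both $r_2$ and $6v-3r_2$ are nondecreasing functions of $v$. Reweighting a distribution by a nondecreasing function of $v$ cannot lower the mean of another such function. Using convexity, and then this fact for each $Z$, we get
$$\delta_2\le\mathbb E_{\nu_{F+3r_2}}r_2\le\mathbb E_{\nu_{F+6v}}r_2.$$
Adding $6v$ to $F$ has the same effect on $w$ as shifting $Z$ by $-6g_t$. The last expectation therefore equals $\mathbb E_\nu[\Lambda r_2]$, where $\Lambda$ is the Gaussian likelihood ratio.

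Here $\ln\Lambda=a\zeta-a^2/2$, with $\zeta$ standard normal and $a=6\|g_t\|/\varsigma\le\mu/(8\sqrt L)$. The event $|\Lambda-1|>\mu$ forces $|\ln\Lambda|>\mu/2$, and hence $|\zeta|>2\sqrt L$. It has probability at most $T^{-2}$. Since $\mathbb E(\Lambda-1)^2=e^{a^2}-1\le1$, Cauchy–Schwarz gives $\mathbb E(|\Lambda-1|-\mu)_+\le1/T$. Using $|r_2|\le2|v^\sharp|\le2$, we obtain
$$\delta_2\le\mathbb E_\nu r_2+\mu\mathbb E_\nu|r_2|+2/T\le\mathbb E_\nu v^\sharp+2/T.$$

Add the three bounds, apply Jensen's inequality, and allow for the error $1/T$ in the computed mean. The result is
$$\Phi(F_t)-\Phi(F_{t-1})\le\bar v_t-\gamma\bar v_t^2+4/T.\tag{8}$$

At the start, $\Phi(0)\le\rho\,\mathbb E\|Z\|\le50\sqrt{dL}/\gamma=O(dL/\eta)$, because $\kappa<4\sqrt d$.

At the end, restrict the integral to $u+(K-u)/T$, which has relative volume $T^{-d}$. On this set $F_{s'}\ge F_{s'}(u)-2$, since $r$ is $2$-Lipschitz on $[-1,1]$. Jensen's inequality and $\mathbb EZ=0$ then give $\Phi(F_{s'})\ge F_{s'}(u)-2-dL/\eta$.

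Finally, the Huber function is at most $\min\{v^2,2\tau|v|\}$, so
$$v-r(v)\le5\min\{\eta v^2,\ \gamma(\rho^2+v^2)\}.$$
Summing (8) proves the lemma with $A=1$.

### A.2 Chained Experts

The function $h_{t,j}$ depends only on $\omega_0,\dots,\omega_{j-1}$. On $[-1,1]$, it satisfies $|h_{t,j}'|\le1+8\sum_i\eta_i\le2$ and $h_{t,j}''\le-4\eta_j$. Hence $\exp(\eta_jh_{t,j})$ is concave there.

Under the law used in round $t$, let $z_j=\mathbb E[v_t(\omega_J)\mid\omega_0,\dots,\omega_j]$, so that $z_{-1}=\bar v_t$. We show by downward induction that $\Phi_t^j-\Phi_{t-1}^j\le h_{t,j}(z_j)$. For $j=J$, this is an equality. If it holds for $j$, Jensen's inequality gives
$$\Phi_t^{j-1}-\Phi_{t-1}^{j-1}=\frac1{\eta_j}\ln\mathbb E\big[e^{\eta_j(\Phi_t^j-\Phi_{t-1}^j)}\mid\omega_0,\dots,\omega_{j-1}\big]\le h_{t,j}(z_{j-1}).$$
For $j\ge1$, the right side is at most $h_{t,j-1}(z_{j-1})$, which completes the step. For $j=0$, it equals $\bar v_t-2\gamma\bar v_t^2$.

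Sum over rounds, and keep a single term in each sum defining $\Phi_{s'}^{-1}$. For every choice of $\omega_0,\dots,\omega_J$, we get
$$\sum_{t=s+1}^{s'}\big(h_{t,J}(v_t(\omega_J))-\bar v_t+\gamma\bar v_t^2\big)\le\sum_{j=0}^J\frac{\ln|\Omega_j|}{\eta_j}\le\frac{J\ln(2T+1)}\gamma+\frac{d\ln(3T)}\eta.\tag{9}$$
The right side is $O(dL^2/\eta)$, since $J=O(L)$ and $\kappa<4d$.

Choose $\omega_J=u'$ within $1/T$ of $u$. To build $\omega_j$ for $j<J$, start from $w=x_s$ and process the rounds in order. As long as $|g_t^\top(u'-w)|>\rho_j$, record $t$ with the sign $\sigma$ of this inner product, and add $\sigma\rho_jg_t$ to $w$. Each update lowers $\|u'-w\|^2$ by at least $\rho_j^2$. So there are at most $\rho^2/\rho_j^2=4^j$ updates, and the list belongs to $\Omega_j$.

Write $v=v_t(u')$. By construction, $|v_t(w_{t,j})-v|\le\rho_j$. Therefore $p_{t,j}$ lies between $0$ and $v$, and $|v-p_{t,j}|\le\min\{|v|,2\rho_j\}$. It follows that
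$$v-h_{t,J}(v)\le2\gamma v^2+2J\min\{\eta v^2,16\gamma\rho^2\}\le O(L)\min\{\eta v^2,\ \gamma(\rho^2+v^2)\}.$$
Substitute this into (9) and use $|v_t(u')-v_t(u)|\le1/T$. This proves the lemma with $A=L$. ∎
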